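# How Many Samples Does It Take to Combine Experiments in Linear Cyclic Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to estimate, to high accuracy, each direct effect of a linear causal model with feedback and latent variables. We assume that the coefficients are at most one in absolute value, that the model has no self-loops and is stable under every surgical intervention, and that intervention values are independent with unit variance. For $n$ variables and disturbance variances at most $\sigma^2\le 1$, accuracy $\varepsilon$ at fixed confidence takes $\Theta(\sigma^2\sqrt n/\varepsilon^2)$ samples in the worst case, as $\varepsilon\to0$ with the experimental effects kept bounded. The lower bound holds for every adaptive combination of surgical and soft interventions. It is attained by a two-stage procedure that leaves a small determinantal random set of variables free and randomizes the rest. Each strategy compared by Eberhardt, Hoyer and Scheines (2010) has at least $n/\log n$ in place of $\sqrt n$. We also show that the stability assumption matters. If self-loops may be needed to stabilize the model and the noise is small, surgical experiments require the full factor $n$.

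## 1 INTRODUCTION

The direct causes of a variable can be measured by randomizing all the other variables. A sample from such a leave-one-out experiment tests only one of the $n$ structural equations. If several variables are left free, one sample tests several equations, but the measured effects become mixtures of direct and indirect effects. Separating them amplifies the noise. How much can be gained on balance?

Eberhardt, Hoyer and Scheines (2010) showed when the separation is possible for linear models with cycles and latent variables. For each ordered pair of variables, some experiment must randomize the first and leave the second free. This *pair condition* concerns unlimited data, and they studied sample size by simulations on eight variables. Interventions on several variables did better than single interventions, and a soft intervention on all variables did best. Their analysis leaves open how these strategies scale and whether others do better.

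As an illustration, suppose that $x_1$ affects $x_2$ directly and also through $d$ parallel mediators. Leave each variable free with a small probability $p$. The free mediators bias the measured effect of $x_1$ on $x_2$, on average by $p$ times the indirect effect. The randomized mediators let us estimate and subtract this bias, which adds variance of order $p^2d$. Since $x_2$ is itself free in only a fraction $p$ of the samples, the price is of order $(1+p^2d)/p$. This suggests taking $p\approx1/\sqrt d$ and paying $\sqrt d$. The calculation ignores longer paths and feedback, and it does not exclude better designs. Our results address both points.

Most earlier work counts distinct experiments. Hyttinen, Eberhardt and Hoyer (2012, 2013) established the pair condition under a weaker stability assumption and studied the smallest designs that satisfy it. For acyclic graphs, Kocaoglu, Shanmugam and Bareinboim (2017) leave each variable free with probability inversely proportional to the degree, so that all its parents are likely to be randomized. Xu and Zhang (2026) allocate samples adaptively among single-variable interventions in acyclic models.

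The closest work is that of Hütter and Rigollet (2020). They obtain nearly minimax rates in Frobenius norm for sparse cyclic models, with a fixed design, independent Gaussian disturbances, and a coefficient matrix of operator norm below one. That norm bound makes the squared effects leaving any variable sum to less than one, so the trade-off above does not arise. We remove the norm bound, allow arbitrary confounding, and optimize over all adaptive designs. Our loss is the error in each coefficient.

In this paper we find the optimal sample size for small errors, under the assumptions of Section 2. Call the *cost* of a strategy the worst-case factor multiplying $\sigma^2\varepsilon^{-2}\ln(1/\delta)$ in its sample size as $\varepsilon\to 0$, where $\delta$ is the failure probability. Table 1 gives the results. If the squared effects leaving each variable sum to at most $d$, the optimal cost is of order $\sqrt d$ for acyclic models. For cyclic models we determine it up to a factor $1+\ln(n/d)$.

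**Table 1:** Costs for $n$ variables and coefficients in $[-1,1]$, up to constant factors.

| Permitted experiments | Cost | Theorem |
|---|---|---|
| Any | $\sqrt n$ | 1 |
| Surgical on at most $n/2$ variables, soft on any others | at least $n/\log n$ | 2 |
| Leave-one-out | $n$ | 2 |
| Any surgical, with weaker stability and $\sigma\le1/n$ | $n$ | 3 |

## 2 MODEL

The observed variables, indexed by a set $V$ of size $n\ge2$, obey
$$x:=Bx+e .$$
The entry $b_{uj}$ of $B$ is the direct effect of $x_j$ on $x_u$, and the diagonal of $B$ is zero. Put $W=I-B$. For $U\subseteq V$, let $B_U$ and $W_U$ be the principal submatrices on $U$, with $\det W_\emptyset=1$. Let $D_U$ be the diagonal projection onto $U$, and let $\mathbf 1_j$ be the $j$th unit vector. Unmarked norms are Euclidean or operator norms.

An experiment intervenes surgically on a set $J$. We call the variables in $U=V\setminus J$ *free*. Any of them may also receive a soft intervention. Once the targets have been chosen, each target $i$ gets a fresh, independent, observed value $c_i$ with mean zero and variance one. The other entries of $c$ are zero. We observe the equilibrium of $x:=D_U(Bx+e)+c$, which is
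$$x=A_U(D_Ue+c),\qquad A_U=(I-D_UB)^{-1}. \tag{1}$$
The columns of $A_U$ indexed by $J$ contain the *experimental effects*. These are the experiments of Eberhardt et al. (2010).

For an integer $1\le d\le n$ and numbers $0<\sigma\le1$ and $\Gamma\ge1$, let $\mathcal M(n,d,\sigma,\Gamma)$ be the class of models satisfying the following.

* **(A1)** $|b_{uj}|\le1$ for all $u,j$, and $\sum_u b_{uj}^2\le d$ for all $j$.
* **(A2)** For every $U$, the eigenvalues of $B_U$ have absolute value less than one.
* **(A3)** Each $e_i$ has mean zero and variance at most $\sigma^2$. The vector $e$ is drawn afresh for each sample, independently of the experiment and of $c$.
* **(A4)** $\|A_U\|\le\Gamma$ for every $U$.

Given the bound on the entries, the second part of (A1) holds whenever out-degrees are at most $d$, and it is vacuous for $d=n$. Assumption (A2) is stability in all experiments, imposed on the matrix without self-loops. Assumption (A3) leaves the dependence among the disturbances arbitrary, and so permits latent variables. Every stable model satisfies (A4) for some $\Gamma$, and $\Gamma$ will enter only a term of lower order in $1/\varepsilon$.

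## 3 PROCEDURE

The procedure has two ingredients. A suitable average over random experiments reproduces the effects in a leave-one-out experiment. Stability then lets us mix such random experiments so that every variable is free often enough.

### 3.1 RANDOM EXPERIMENTS TO DIRECT EFFECTS

Suppose that all principal minors of $W$ are positive. This follows from (A2), because the eigenvalues of each real matrix $W_U$ then have positive real parts. For $S\subseteq V$ and $t>0$, draw the free set from the determinantal distribution
$$\mu(U)=\frac{t^{|U|}\det W_U}{\det(I+tW_S)},\qquad U\subseteq S, \tag{2}$$
and write $\pi_u=\sum_{U\ni u}\mu(U)$. In an acyclic model every $\det W_U$ equals one, so (2) frees the members of $S$ independently with probability $t/(1+t)$.

For $u\ne j$ define
$$y=\mathbf 1_j+b_{uj}\mathbf 1_u,\qquad q=Wy,\qquad h=\mathbf 1_j+tD_Sq. \tag{3}$$
The vector $y$ is the response to $x_j$ in the leave-one-out experiment for $x_u$.

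**Lemma 1** *If $B$ has zero diagonal and $W$ has positive principal minors, then*
$$\sum_{U\ni u}\mu(U)\,A_UD_{V\setminus U}\,h=\pi_u\,y .$$

*Proof:* For $w\in U$, the matrices $I-D_UB$ and $I-D_{U\setminus w}B$ differ only in row $w$. Their adjugates therefore have the same column $w$. Their determinants are $\det W_U$ and $\det W_{U\setminus w}$, so
$$\mu(U)A_U\mathbf 1_w=t\,\mu(U\setminus w)A_{U\setminus w}\mathbf 1_w. \tag{4}$$
We have $q_u=0$ and $I-D_UB=D_{V\setminus U}+D_UW$. Hence, for $U\ni u$,
$$y=A_UD_{V\setminus U}\mathbf 1_j+\sum_{w\in U\setminus u}q_wA_U\mathbf 1_w .$$
Multiply by $\mu(U)$ and sum over $U\ni u$. By (4), with $U'=U\setminus w$, the second term becomes
$$t\sum_{U'\ni u}\mu(U')\sum_{w\in S\setminus U'}q_wA_{U'}\mathbf 1_w=\sum_{U'\ni u}\mu(U')A_{U'}D_{V\setminus U'}\,(tD_Sq). \qquad\square$$

Lemma 1 is a conditional, nonsymmetric relative of a formula of Mutný, Dereziński and Krause (2020). They show that the inverse of a determinantally sampled principal submatrix of a positive definite matrix averages to a resolvent. Avena and Gaudillière (2013) use nonsymmetric determinantal sets in the study of Markov chains. For our purpose, the important feature is that $h$ contains no inverse and no long paths.

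### 3.2 STABILITY TO COVERAGE

The weights in (2) could conceivably make the free set almost always tiny. Stability prevents this.

**Lemma 2** *Under (A2), $\sum_{u\in S}\pi_u\ge t|S|/(1+4t)$.*

*Proof:* Let $\omega_1,\dots,\omega_{|S|}$ be the eigenvalues of $W_S$. Then
$$\sum_u\pi_u=t\frac{\partial}{\partial t}\ln\det(I+tW_S)=\sum_i\frac{t\omega_i}{1+t\omega_i}.$$
Put $a_i=t\operatorname{Re}\omega_i$. By (A2), $0<a_i<2t$. The real part of the $i$th term is
$$\frac{a_i+t^2|\omega_i|^2}{1+2a_i+t^2|\omega_i|^2}\ \ge\ \frac{a_i}{1+2a_i}\ \ge\ \frac{a_i}{1+4t}.$$
Finally, $\sum_ia_i=t\operatorname{tr}W_S=t|S|$. $\square$

The lemma controls only the sum of the $\pi_u$. We therefore remove variables from $S$ once they have had their share of the samples, and continue with the others. For a given $S$ we always use
$$t=\frac1{4\sqrt{\min(|S|,d)}}. \tag{5}$$
As $B$ is unknown, Program 1 computes the design from a pilot estimate. It then applies a standard one-step correction to that estimate.

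---

**Program 1.** All interventions are surgical, and the $c_i$ are uniform on $\{-1,1\}$. Set
$$\Lambda^*=10\sqrt d\,\Big(2+\ln\frac nd\Big),\qquad N_1=\Big\lceil\frac{800n^4\Gamma^2}{\varepsilon}\Big\rceil,\qquad N_2=\Big\lceil\frac{256\Lambda^*(\sigma^2+\varepsilon)}{\varepsilon^2}\Big\rceil .$$
If the model is known to be acyclic, use $\Lambda^*=7\sqrt d$.

1. *Pilot.* For each $u$, take $N_1$ samples with $U=\{u\}$. For $j\neq u$, let $\hat b_{uj}$ be the average of $c_jx_u$, clipped to $[-1,1]$. Set $\hat b_{uu}=0$.

2. *Design.* Give each variable a deficit $\rho_u=1$. For $k=1,2,\dots$, while $S_k=\{u:\rho_u>0\}$ is nonempty:
   * compute $\hat\mu_k$ and its marginals $\hat\pi_{ku}$ from (2) and (5), using $\hat B$ and $S_k$;
   * set $\lambda_k=\min_{u\in S_k}\rho_u/\hat\pi_{ku}$, and reduce each $\rho_u$ by $\lambda_k\hat\pi_{ku}$.

   Let $\Lambda=\sum_k\lambda_k$.

3. *Sampling.* Take $N_2$ samples. For each, choose $k$ with probability $\lambda_k/\Lambda$ and draw $U$ from $\hat\mu_k$. For each $u\ne j$, compute $\hat h$ from (3) and (5), using $\hat B$ and $S_k$, and record
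$$Z_{uj}=\Lambda\,[u\in U]\,(\hat h^Tc)\,\big(x_u-(\hat Bx)_u\big).$$

4. *Correction.* Add the average of the $Z_{uj}$ to $\hat b_{uj}$.

Run steps 1–4 independently $\lceil8\ln(1/\delta)\rceil$ times and return the entrywise median. If a run meets an undefined quantity or an invalid probability, it returns its pilot.

---

Here $[\,\cdot\,]$ denotes an indicator. Step 2 has at most $n$ rounds, and it ends with
$$\sum_k\lambda_k\hat\pi_{ku}=1\quad\text{for every }u. \tag{6}$$

One can sample from (2) in polynomial time by deciding one variable at a time. By multilinearity, the total weight of the sets consistent with a partial decision is a single determinant. Its rows come from $tW_S$ for included variables, from $I$ for excluded ones, and from $I+tW_S$ for undecided ones.

## 4 SAMPLE SIZE

To compare Program 1 with all alternatives, we let a procedure choose each experiment, possibly at random, in the light of all earlier samples. It may use any feature of the data.

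**Definition 1** *A procedure that takes $N$ samples and returns $\tilde B$ is $(\varepsilon,\delta)$-accurate on a class of models if $P(|\tilde b_{uj}-b_{uj}|>\varepsilon)\le\delta$ for every model in the class and every pair $u\ne j$.*

Replacing $\delta$ by $\delta/n^2$ gives accuracy for all pairs at once. Throughout, $0<\varepsilon\le1/3$ and $0<\delta\le1/8$. We write
$$L=\frac{\sigma^2}{\varepsilon^2}\ln\frac1{4\delta}.$$

**Theorem 1** *Let $\Gamma\ge4\sqrt n$.*

*(Necessity.) Every $(\varepsilon,\delta)$-accurate procedure on $\mathcal M(n,d,\sigma,\Gamma)$ takes $N\ge\sqrt d\,L/80$ samples. This holds even on the acyclic models with a known causal order and independent $\mathcal N(0,\sigma^2)$ disturbances.*

*(Sufficiency.) Program 1 is $(\varepsilon,\delta)$-accurate on $\mathcal M(n,d,\sigma,\Gamma)$. For an absolute constant $C$, it takes*
$$N\le C\sqrt d\,\Big(1+\ln\frac nd\Big)L+C\,\frac{n^5\Gamma^2}{\varepsilon}\ln\frac1\delta$$
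*samples. On the acyclic models of the class, the factor $1+\ln(n/d)$ can be omitted.*

For $d=n$, the two bounds agree up to an absolute constant as $\varepsilon\to0$ with the other parameters fixed.

All our lower bounds use the following form of a standard change-of-measure argument.

**Lemma 3** *Let $B$ be a model with independent $\mathcal N(0,\sigma^2)$ disturbances, and let $R\subseteq V$. For each $u\in R$, let $v_u$ be a vector with some entry exceeding $2/3$, and put $B^u=B+3\varepsilon\mathbf 1_uv_u^T$. Suppose that in every permitted experiment on $B$ we have $|3\varepsilon\, v_u^TA_U\mathbf 1_u|\le1/2$ for $u\in R\cap U$, and*
$$\sum_{u\in R\cap U}E\,(v_u^Tx)^2\le Q .$$
*Then any procedure that is $(\varepsilon,\delta)$-accurate on $B$ and all the $B^u$, with these disturbances, takes $N\ge|R|L/(14Q)$ samples.*

*Proof:* If $u\notin U$, a sample has the same law under $B$ and $B^u$. Let $u\in U$, and put $\alpha=3\varepsilon$ and $\tau=v_u^TA_U\mathbf 1_u$. Given $c$, the density of the free variables is the Gaussian density of their residuals times $|\det W_U|$. Passing to $B^u$ changes the residual $e_u$ to $e_u-\alpha v_u^Tx$ and multiplies the determinant by $1-\alpha\tau$. Since $E[e_uv_u^Tx]=\sigma^2\tau$, the Kullback–Leibler divergence of one sample is
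$$\frac{\alpha^2E(v_u^Tx)^2}{2\sigma^2}-\alpha\tau-\ln(1-\alpha\tau)\ \le\ \frac{14\varepsilon^2}{\sigma^2}E(v_u^Tx)^2 .$$
Here we used $-a-\ln(1-a)\le a^2$ for $|a|\le1/2$, and $\sigma^2\tau^2\le E(v_u^Tx)^2$.

Let $P$ and $P_u$ be the laws of the whole run under $B$ and $B^u$. In the chain rule for $\mathrm{KL}(P\|P_u)$, all expectations are taken under $P$. Summing over $u$ therefore gives
$$\sum_{u\in R}\mathrm{KL}(P\|P_u)\le14NQ\varepsilon^2/\sigma^2.$$
Some coefficient of $B^u$ differs from that of $B$ by more than $2\varepsilon$. Accuracy thus gives an event $H$ with $P(H^c)\le\delta$ and $P_u(H)\le\delta$. The Bretagnolle–Huber inequality states that $P(H^c)+P_u(H)\ge\frac12\exp(-\mathrm{KL}(P\|P_u))$ (Lattimore and Szepesvári 2020, Theorem 14.2). So each divergence is at least $\ln(1/(4\delta))$. $\square$

*Proof of necessity:* We construct a model in which every free variable absorbs part of the signal that the later variables need. Take $m\le n-1$ and $0<\kappa\le1$ with $\kappa^2m\le8$. On $x_0,\dots,x_m$ define
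$$x_0:=e_0,\qquad x_w:=-r_w+e_w\quad(1\le w\le m),\qquad r_w=x_0+\kappa\sum_{1\le i<w}x_i. \tag{7}$$
Any other variables are isolated. Define $v_u$ by $v_u^Tx=r_u$. Its entry at $x_0$ is one, and $B^u$ is obtained by multiplying row $u$ by $1-3\varepsilon\in[0,1]$. Since $r_u$ involves only predecessors of $x_u$, we have $v_u^TA_U\mathbf 1_u=0$.

These models are acyclic, so (A2) holds. To check (A4), let $x=A_Uz$ in any of them. For some $g_w\in[0,1]$,
$$x_w=z_w-g_wr_w,\qquad r_{w+1}=(1-\kappa g_w)r_w+\kappa z_w.$$
Thus $r_w$ has a coefficient in $[0,1]$ on $z_0$, and coefficients in $[0,\kappa]$ on $z_1,\dots,z_{w-1}$. Each row of $A_U$ has squared norm at most $2+\kappa^2m\le10$, and $\|A_U\|\le4\sqrt n$.

Now fix any experiment on $B$, and let $\nu_w=Er_w^2$. Then $\nu_1\le2$. If $w\in U$, then $r_{w+1}=(1-\kappa)r_w+\kappa(e_w+c_w)$. Otherwise $r_{w+1}=r_w+\kappa c_w$. The new terms are independent of $r_w$, so in both cases
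$$\nu_{w+1}\le\big(1-\kappa[w\in U]\big)\nu_w+2\kappa^2. \tag{8}$$
Summing over $w=1,\dots,m$ gives
$$\sum_{w\in U,\ 1\le w\le m}\nu_w\le\frac2\kappa+2\kappa m .$$

Choose $m=\min(d,n-1)\ge d/2$ and $\kappa=m^{-1/2}$. Then (A1) holds for $B$ and all the $B^u$. Lemma 3, with $R=\{1,\dots,m\}$ and $Q=4\sqrt m$, gives $N\ge\sqrt m\,L/56\ge\sqrt d\,L/80$. $\square$

*Proof of sufficiency:* Consider one run of steps 1–4. Put
$$\eta=\frac{\sqrt\varepsilon}{10\sqrt n\,\Gamma},\qquad\zeta=\sqrt n\,\eta\,\Gamma=\frac{\sqrt\varepsilon}{10}\le\frac1{10}.$$

*The pilot.* In step 1, $c_jx_u$ has mean $b_{uj}$ and variance at most $n$. Clipping cannot increase the error, so $E\|\hat B-B\|_F^2\le n^3/N_1\le\eta^2/8$. With probability at least $7/8$ we have $\|\hat B-B\|_F\le\eta$. Condition on such a pilot.

For any $U$, write
$$I-D_U\hat B=(I+F)(I-D_UB),\qquad F=D_U(B-\hat B)A_U.$$
Then $\|F\|_F\le\eta\Gamma$. By Schur's inequality, the absolute values of the eigenvalues of $F$ sum to at most $\sqrt n\|F\|_F\le\zeta$. It follows that
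$$0.9\le\frac{\det\hat W_U}{\det W_U}\le1.11,\qquad\|\hat A_U-A_U\|\le2\eta\Gamma^2. \tag{9}$$
In particular, Lemma 1 applies to $\hat B$. Moreover, each probability in (2) computed from $\hat B$ is at least $0.8$ times the one computed from $B$.

*The design.* Let $f(s)=\max(\sqrt s,\,s/\sqrt d)$. By Lemma 2, (5) and $t\le1/4$,
$$\sum_u\hat\pi_{ku}\ge0.8\cdot\frac{t|S_k|}2=\frac{f(|S_k|)}{10}.$$
Regard round $k$ of step 2 as lasting for time $\lambda_k$, with the deficits falling linearly. During that round, the total deficit $\rho$ is at most $|S_k|$. As $f$ is increasing, $\rho$ falls at rate at least $f(\rho)/10$. Therefore
$$\Lambda\le10\int_0^n\frac{d\rho}{f(\rho)}=10\sqrt d\,\Big(2+\ln\frac nd\Big).$$
If $B$ is acyclic, each positive deficit falls at rate at least $0.8\,t/(1+t)\ge0.16/\sqrt d$, so $\Lambda\le7\sqrt d$. In either case $\Lambda\le\Lambda^*$. By (6), each variable is free in step 3 with probability exactly $1/\Lambda$.

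*The weights.* Fix $u\ne j$. We have $\hat q_u=0$, and for $i\ne u$,
$$\hat q_i=[i=j]-\hat b_{ij}-\hat b_{iu}\hat b_{uj}.$$
Each entry is at most 2 in absolute value, and $\|\hat q\|\le1+2(\sqrt d+\eta)\le4\sqrt d$. By (5), $t\|D_{S_k}\hat q\|\le1$. Hence $\|\hat h\|\le2$ for every $k$.

*The bias.* Let $v^T$ be row $u$ of $B-\hat B$. Then $\|v\|\le\eta$, and the $u$th entry of $v$ is zero. When $u\in U$, the residual in $Z_{uj}$ equals $e_u+v^Tx$. Since $c$ is independent of $e$ and has covariance $D_{V\setminus U}$, equation (1) gives
$$EZ_{uj}=\sum_k\lambda_k\sum_{U\ni u}\hat\mu_k(U)\,v^TA_UD_{V\setminus U}\hat h .$$
With $\hat A_U$ in place of $A_U$, Lemma 1 and (6) would make this equal to $v^T\hat y=b_{uj}-\hat b_{uj}$. The weights in the double sum total one. By (9), the replacement therefore changes the sum by at most
$$\eta\cdot2\eta\Gamma^2\cdot2\le\varepsilon/2.$$

*The variance.* We have $v^Tx=(A_U^Tv)^T(D_Ue+c)$ and $\|A_U^Tv\|_1\le\zeta$. Given $k$, $U$ and $c$, Minkowski's inequality bounds the root mean square of $e_u+v^Tx$ by $\sigma+\zeta$, whatever the dependence among the disturbances. Given $k$ and $U$, we also have $E(\hat h^Tc)^2\le4$. Thus
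$$EZ_{uj}^2\le\Lambda^2\cdot\frac1\Lambda\cdot4(\sigma+\zeta)^2\le8\Lambda^*(\sigma^2+\varepsilon).$$
By Chebyshev's inequality, the average of $N_2$ copies lies within $\varepsilon/2$ of its mean with probability at least $7/8$.

One run therefore errs by more than $\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\delta$. The total sample size is $(nN_1+N_2)\lceil8\ln(1/\delta)\rceil$. This satisfies the stated bound, because $\Lambda^*\le20\sqrt n$ and $\ln(1/\delta)\le3\ln(1/(4\delta))$. $\square$

## 5 STANDARD STRATEGIES

An experiment satisfies the pair condition for the most pairs when it randomizes half of the variables. That count turns out to be a poor guide to the worst-case sample size.

**Theorem 2** *Let $n\ge16$ and $\Gamma\ge4\sqrt n$, and consider an $(\varepsilon,\delta)$-accurate procedure on $\mathcal M(n,n,\sigma,\Gamma)$, with soft interventions unrestricted.*

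*(a) If every experiment is surgical on at most $n/2$ variables, then $N\ge nL/(1008\ln n)$.*

*(b) If every experiment leaves at most $k$ variables free, then $N\ge nL/(28k)$.*

*Proof:* For (a), use model (7) with $m=n-1$ and $\kappa=4(\ln n)/n$. For $n\ge16$ we have $\kappa\le1$ and $\kappa^2m\le8$, so $B$ and the $B^u$ belong to the class. Let $\ell=\lceil3n/4\rceil+1$ and $R=\{\ell,\dots,m\}$. Then $|R|=\lfloor n/4\rfloor-1\ge n/8$.

At least $n/4$ of $x_1,\dots,x_{\ell-1}$ are free. By (8),
$$\nu_\ell\le2(1-\kappa)^{n/4}+2\kappa^2(\ell-1)\le\frac2n+2\kappa^2(\ell-1).$$
Summing (8) from $\ell$ to $m$ now gives
$$\sum_{w\in R\cap U}\nu_w\le\frac2{n\kappa}+2\kappa m\le9\ln n,$$
and Lemma 3 applies.

For (b), take $B=0$, $R=V$, and $v_u=\mathbf 1_j$ for any $j\ne u$. Lemma 3 applies with $Q=2k$. $\square$

Part (a) covers every strategy in the simulations of Eberhardt et al. (2010), including the soft intervention on all variables, whichever estimator is used. It concerns the worst case for large $n$, so it is consistent with their findings on small random models.

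For $k=1$, part (b) is tight as $\varepsilon\to0$. In step 3 of Program 1, take $U$ to be a uniformly random singleton, with $\Lambda=\Lambda^*=n$ and $\hat h=\mathbf 1_j$. The correction is then unbiased, and the variance bound above gives cost $O(n)$. This argument does not use (A2).

## 6 STABILITY AND SELF-LOOPS

Eberhardt et al. (2010) remark that stability in all experiments is more than identification requires. Hyttinen et al. (2012) show that invertibility of every $W_U$ is enough. An intermediate assumption is:

* **(A2′)** For every $U$, the eigenvalues of $W_U$ have positive real parts.

This condition arises when self-loops are standardized away. If (A2′) holds and $\kappa>0$ is small, the system $x:=(I-\kappa W)x+\kappa e$ is stable in every surgical experiment. It has self-loops of weight $1-\kappa$, and its equilibria in those experiments are the same as those of $B$. The change from (A2) to (A2′) has no effect on identification, but it can remove the whole advantage over leave-one-out experiments.

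**Theorem 3** *Let $n\ge3$ and $\sigma\le1/n$, and replace (A2) by (A2′) in the definition of $\mathcal M(n,n,\sigma,\Gamma)$. There are $\Gamma_0$ and $\varepsilon_0>0$, depending on $n$ and $\sigma$, such that for $\Gamma\ge\Gamma_0$ and $\varepsilon\le\varepsilon_0$, every $(\varepsilon,\delta)$-accurate procedure without soft interventions takes $N\ge nL/210$ samples.*

*Proof:* We construct a model in which any two free variables among $x_1,\dots,x_m$ cancel the signal almost completely, where $m=n-1$. For $1\le w\le m$, put $\theta_w=w/m^2$ and $a_w=(\cos\theta_w,\sin\theta_w)^T$. For $0<\gamma<1$ define
$$x_0:=e_0,\qquad x_w:=-m\sin\theta_w\,x_0-(1-\gamma)\sum_{i\ge1,\ i\ne w}\cos(\theta_w-\theta_i)\,x_i+e_w .$$
All coefficients are strictly less than one in absolute value. Each $W_U$ is block triangular. Its diagonal blocks are $(1)$, if $0\in U$, and $\gamma I$ plus a Gram matrix. So (A2′) holds.

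In terms of the two-dimensional signal
$$r=(0,mx_0)^T+(1-\gamma)\sum_{i=1}^ma_ix_i,$$
the equation of a free $x_w$ reads $\gamma x_w+a_w^Tr=e_w$. Let $a_u^\perp=(-\sin\theta_u,\cos\theta_u)^T$. For $u\in R=\{1,\dots,m\}$, define $v_u$ by
$$v_u^Tx=\frac1m(a_u^\perp)^Tr=\cos\theta_u\,x_0+\frac{1-\gamma}m\sum_{i=1}^m\sin(\theta_i-\theta_u)\,x_i .$$
The entry at $x_0$ is at least $\cos(1/2)>2/3$, and the entry at $x_u$ is zero.

Fix a surgical experiment, and let $k=|R\cap U|$. If $R\cap U=\{u\}$, then $v_u^Tx$ involves only independent variables of variance at most one, and $E(v_u^Tx)^2\le2$.

If $k\ge2$, the matrix $G=\sum_{w\in R\cap U}a_wa_w^T$ is invertible. Let $r_0$ be the part of $r$ contributed by $x_0$ and the randomized variables. Substituting the equations of the free variables gives
$$\big(\gamma I+(1-\gamma)G\big)r=\gamma r_0+(1-\gamma)\sum_{w\in R\cap U}a_we_w .$$
So the covariance of $r$ tends to $\sigma^2G^{-1}$ as $\gamma\to0$.

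For $u\in R\cap U$, choose $w\in R\cap U$ with $|w-u|\ge\lfloor k/2\rfloor$, and put $\phi=\theta_w-\theta_u$. Since $G\succeq a_ua_u^T+a_wa_w^T$ and $|\phi|\le1/2$,
$$\lim_{\gamma\to0}E(v_u^Tx)^2\le\frac{\sigma^2}{m^2}\cdot\frac{1+\cos^2\phi}{\sin^2\phi}\le\frac{3\sigma^2m^2}{(w-u)^2}\le\frac3{\lfloor k/2\rfloor^2}.$$
These limits sum to at most $3k/\lfloor k/2\rfloor^2\le9$. There are finitely many sets $U$, so we can fix $\gamma>0$ for which $Q=10$ is valid in every surgical experiment.

Let $\Gamma_0=2\max_U\|A_U\|$. By continuity, for small enough $\varepsilon$ every $B^u$ satisfies (A1), (A2′) and (A4), and the smallness condition of Lemma 3 holds. Each $B^u$ also has zero diagonal. Lemma 3 gives $N\ge mL/140\ge nL/210$. $\square$

## 7 CONCLUSIONS

For stable linear models with bounded coefficients and no self-loops, combining experiments saves a factor of order $\sqrt n$ over leave-one-out experiments at high accuracy. In the worst case, no adaptive use of surgical and soft interventions saves more. Cycles and latent variables do not change this order, and the optimal rate is attained by randomizing nearly all of the variables.

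The result has several limits. The second term of the upper bound dominates unless $\varepsilon$ is very small, and we have not determined the sample size at moderate accuracy. Program 1 economizes on samples and may use many distinct intervention sets. For cyclic models, we do not know whether adaptivity is needed, or whether the factor $1+\ln(n/d)$ can be removed. Finally, the lower bounds use the independence of the intervention values, which is part of the original model. Correlated intervention values might permit a further saving.
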